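# Decentralized Q-Learning Can Converge to the Wrong Value: The Exact Cooling Threshold in Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the temperature may be lowered in the decentralized Q-learning dynamics of Sayin, Zhang, Leslie, Başar and Ozdaglar (2021). We consider logit responses, step sizes $c^{-\rho_\alpha}$ and $c^{-\rho_\beta}$ with $0<\rho_\alpha<\rho_\beta\le1$, and any non-increasing vanishing temperature $\tau_c$, where $c$ counts visits to a state. Rewards lie in $(-R,R)$ and initial estimates in $(-D,D)$, where $D=R/(1-\gamma)$.

The condition $\liminf\tau_c\log c\ge 2D$ keeps every action explored. We show that it does not suffice for convergence to equilibrium. Whenever $\tau_c\log c$ has a limit in $[2D,2D/\rho_\alpha)$, there is an irreducible zero-sum game in which, almost surely and from every initialization, a non-equilibrium profile is played with frequency one and the value estimates converge to the wrong value.

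The example is sharp: the dynamics converges in all communicating zero-sum games if and only if $\liminf\tau_c\log c\ge 2D/\rho_\alpha$. Consequently, no schedule in this family gives both convergence in all such games and a Nash gap of $o(1/\log k)$ after $k$ stages.

## 1 Introduction

Many reinforcement learning agents choose actions by a softmax of estimated values and lower the temperature as they gain experience. In single-agent problems, the usual design rule is to cool slowly enough that every action is tried infinitely often (Singh et al., 2000). It is natural to expect the same rule to work when two such agents learn against each other in a zero-sum game.

Sayin et al. (2021) proposed a dynamics of this kind for zero-sum Markov games. Each player sees only the state, her own action and her own reward. Following Leslie and Collins (2005), she divides her step size by the probability of the action she took. She then caps the result at one, which keeps her estimates bounded.

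With polynomial step sizes, their proof of exact convergence requires an irreducible game, $\rho_\alpha>1/2$, and
$$T:=\liminf_{c\to\infty}\tau_c\log c>\frac{4D}{2\rho_\alpha-1}.$$
Infinite exploration already holds when $T\ge2D$. This leaves open whether the extra caution is needed by the dynamics or only by its analysis.

**Contributions.** We show that part of it is needed by the dynamics, and we identify exactly how much. For polynomial step sizes and non-increasing vanishing temperatures, we prove the following.

- **A wrong limit despite infinite exploration.** If $\tau_c\log c\to T\in[2D,2D/\rho_\alpha)$, there is an irreducible game in which self-play almost surely converges to the wrong value from every initialization (Theorem 1).
- **The exact threshold.** Convergence holds in all communicating games if and only if $T\ge2D/\rho_\alpha$ (Theorem 2). The positive direction needs neither irreducibility nor square-summable steps.
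- **A logarithmic barrier.** Every schedule that converges in all such games has Nash gap at least of order $1/\log k$ infinitely often in a fixed $2\times2$ game (Corollary 1).
- **The role of the opponent.** In Theorem 1, one player underestimates the value of the game. For $\rho_\alpha\ge1/2$ and $T\ge2D$, underestimation is impossible in an irreducible game against an asymptotically stationary opponent (Proposition 1).

The closest negative result we know is that of Cesa-Bianchi et al. (2017) on Boltzmann exploration in bandits, where fast cooling lets unlucky early samples hide a good arm. Our failure has probability one and does not depend on early samples. The good action is tried again and again, but the opponent's reactions keep driving its estimate down. Further related work is discussed in §A.

**Organization.** Section 2 describes the dynamics, §3 states the results, and §4 concludes. The supplementary material contains the example and all proofs.

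**Notations.** Superscripts identify players, and $-i$ is the opponent of $i$. Entries of vectors and matrices are written in brackets. Logarithms are natural.

## 2 Decentralized Q-learning with Vanishing Temperature

Consider a finite two-player zero-sum Markov game with states $S$, action sets $A_s^i$, rewards $r_s^1=-r_s^2$, and discount factor $\gamma\in[0,1)$. Let $v_\pi^i$ be the value function of a stationary profile $\pi$. Let $v_*^i$ be the equilibrium value, and let $Q_*^i(s)$ be the matrix of rewards plus discounted equilibrium continuation values, with player $i$'s actions as rows.

By Shapley (1953), the matrix game $Q_*^i(s)$ has value $v_*^i(s)$, and optimal strategies in these matrix games form an equilibrium. The Nash gap is
$$\mathrm{Gap}(\pi)=\max_s\sum_{i=1,2}\Big(\max_\mu v^i_{\mu,\pi^{-i}}(s)-v^i_\pi(s)\Big).$$

The game is *communicating* if every state can be reached from every other under some sequence of joint actions. It is *irreducible* if every state is reached from every other with positive probability within a bounded number of stages, whatever the players do. These correspond to Assumptions 2-i and 2'-i of Sayin et al.

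### 2.1 The learning dynamics

Fix a player and a state, and suppress both in the notation. At the $c$-th visit to the state, the player holds a local Q-function estimate $q_c$ and a value estimate $v_c$. Independently of the opponent, she draws an action $a$ from
$$\pi_c[a]\propto\exp(q_c[a]/\tau_c).$$
After seeing the reward $r$ and the next state $s'$, she forms the *target* $G_c=r+\gamma\hat v(s')$. Here $\hat v$ is her vector of value estimates at the start of the stage. She then sets
$$q_{c+1}[a]=q_c[a]+\min\Big\{1,\frac{\alpha_c}{\pi_c[a]}\Big\}\big(G_c-q_c[a]\big),\tag{1}$$
$$v_{c+1}=v_c+\beta_c(\pi_c\cdot q_c-v_c),\qquad \hat\pi_{c+1}=\hat\pi_c+\alpha_c(\pi_c-\hat\pi_c).\tag{2}$$
The other entries of $q_c$ do not change. As in Sayin et al., convergence of strategies refers to the averages $\hat\pi$.

Call an action *clipped* if $\pi_c[a]<\alpha_c$. When a clipped action is played, its estimate is overwritten by the target.

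## 3 Convergence and Non-convergence Results

Fix $\gamma\in[0,1)$ and $R>0$, and put $D=R/(1-\gamma)$. The following conditions are in force throughout.

**Assumption 1-i.** *The step sizes are $\alpha_c=c^{-\rho_\alpha}$ and $\beta_c=c^{-\rho_\beta}$, with $0<\rho_\alpha<\rho_\beta\le1$.*

**Assumption 1-ii.** *The temperatures $\tau_c>0$ are non-increasing and tend to zero.*

**Assumption 1-iii.** *Rewards lie in $(-R,R)$, and initial estimates lie in $(-D,D)$.*

All updates are convex combinations. Hence, for each game and initialization, there is $D_0<D$ such that all estimates and targets stay in $[-D_0,D_0]$.

**Theorem 1.** *Suppose that $\tau_c\log c\to T\in[2D,2D/\rho_\alpha)$. There is an irreducible game with ten states, in which each player has three actions at one state $s_0$ and a single action elsewhere, and a pure stationary profile $\pi^\circ$ with*
$$v^1_{\pi^\circ}(s_0)<v^1_*(s_0),$$
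*such that the following hold almost surely in self-play, from every initialization.*

1. *For some $h<1$ and all large $c$, every action has probability at least $c^{-h}$ at the $c$-th visit to $s_0$. In particular, every action is played infinitely often.*
2. *The fraction of visits to $s_0$ at which $\pi^\circ$ is played tends to one.*
3. *$\hat v^i(s)\to v^i_{\pi^\circ}(s)$ for both players and all states.*

The next theorem covers all temperature sequences allowed by Assumption 1-ii, including those for which $\tau_c\log c$ oscillates.

**Theorem 2.** *Let $T=\liminf\tau_c\log c$. In self-play, the following are equivalent.*

- *(a) $T\ge2D/\rho_\alpha$.*
- *(b) In every communicating game and from every initialization, $\hat v^i\to v^i_*$ for $i=1,2$ and $\mathrm{Gap}(\hat\pi)\to0$ almost surely.*
- *(c) In every irreducible game and from every initialization, $\hat v^i\to v^i_*$ for $i=1,2$ almost surely.*

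For $\rho_\alpha=0.9$, the exponent in the experiments of Sayin et al., their condition requires $T>5D$, whereas the threshold is $20D/9$. As $\rho_\alpha\downarrow1/2$, their constant diverges and the threshold tends to $4D$. If Assumption 1-iii is stated with closed intervals, enlarging $R$ slightly gives convergence for $T>2D/\rho_\alpha$. Only the case of equality uses the open intervals.

The idea behind Theorem 1 is as follows. Player 1 has a safe action, a good action that she needs in equilibrium, and a decoy that is poor enough to be clipped. Occasionally the decoy receives a lucky payoff, which overwrites its estimate and makes it her favorite for a short time.

The opponent reacts by switching to an action that punishes the good action. He keeps playing it long after the decoy has been dropped. The good action then becomes clipped, and a single bad sample can overwrite its estimate. We choose the payoffs so that recovering from this takes polynomially longer than causing it again.

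**Corollary 1.** *Suppose the equivalent conditions of Theorem 2 hold. In the one-state game with $r^1=\frac R4\,\mathrm{diag}(1,3)$, almost surely*
$$\limsup_{k\to\infty}\ \mathrm{Gap}(\hat\pi_k)\log k\ \ge\ \frac{D\log3}{2\rho_\alpha(1-\gamma)}.$$

Finally, for the step sizes covered by Sayin et al., the underestimation in Theorem 1 requires an opponent whose strategy keeps changing.

**Proposition 1.** *Let $\rho_\alpha\ge1/2$ and $\liminf\tau_c\log c\ge2D$, and let the game be irreducible. Suppose that player $i$ follows the dynamics and that the opponent's mixed actions converge almost surely to a stationary strategy $\tilde\pi^{-i}$. Then, almost surely,*
$$\liminf\hat v^i(s)\ge\max_\mu v^i_{\mu,\tilde\pi^{-i}}(s)\quad\text{for all }s.$$

## 4 Concluding Remarks

With polynomial step sizes, decentralized Q-learning converges in all communicating zero-sum games exactly when $\liminf\tau_c\log(1/\alpha_c)\ge2D$. The relevant requirement is that action probabilities dominate the step size, which is stronger than infinite exploration.

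The value error in our example is small, and we have not optimized it. Proposition 1 is one-sided: we do not prove full rationality below the threshold. Our lower bounds concern almost sure asymptotic behavior, and do not address parameters tuned to a given accuracy and confidence level.

---

# Supplementary Materials

## A Related Work

**Decentralized learning in Markov games.** The capped update (1) also appears in Arslantas et al. (2023), at fixed temperature. In both their analysis and that of Sayin et al., the cap is eventually inactive. Theorem 1 describes a regime in which it keeps acting.

Other algorithms achieve polynomial rates under hitting-time assumptions (Cai et al., 2023; Zhang, 2026). For a related smoothed best-response method, Chen et al. (2024) obtain sample bounds that are exponential in the inverse accuracy, and polynomial bounds after adding uniform exploration. Those are upper bounds. Corollary 1 gives a lower bound for the dynamics (1)–(2).

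**Cooling and rare events.** Theorem 2 is analogous in form to Hajek's (1988) criterion for simulated annealing. The persistence of a low estimate that discourages its own correction is known as the hot stove effect (Denrell and March, 2001). Comparing the exponents of waiting times is standard in stochastic stability (Young, 1993).

In the positive half of Theorem 2, the log-sum-exp potential is part of the Lyapunov function of Sayin et al.; see also Hofbauer and Hopkins (2005). Bounding each player's estimate separately by the equilibrium value resembles the analysis of V-learning (Bai et al., 2020).

## B The Example

Fix $T_0\in(0,2D/\rho_\alpha)$ and put $x=\rho_\alpha T_0$. Choose $\lambda\in(0,1/50]$ such that
$$(1+\lambda)x<2D,\qquad \rho_\alpha(1+3\lambda)<\rho_\beta,\tag{3}$$
and set
$$\varepsilon=\lambda/100,\qquad\delta=\varepsilon^2e^{-8/\lambda}/100.$$

Player 1 has actions $\mathsf f$ (safe), $\mathsf g$ (good) and $\mathsf z$ (decoy). Player 2 has actions $\mathsf n$ (normal), $\mathsf p$ (punish) and $\mathsf w$ (windfall). Define player 1's loss matrix by
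$$C=\begin{array}{c|ccc}&\mathsf n&\mathsf p&\mathsf w\\\hline
\mathsf f&2\varepsilon&2\varepsilon-\delta&\varepsilon\\
\mathsf g&\varepsilon&1+\lambda&\varepsilon\\
\mathsf z&1+4\varepsilon&1+5\varepsilon&0\end{array}$$
and her payoff matrix by $B[a,b]=x\big(\frac{1+\lambda}2-C[a,b]\big)$. By (3), all entries of $B$ lie in $(-D,D)$.

The states are $s_0$ and nine single-action states $s_{ab}$. Let $p_0=(1-\gamma)x\delta/(20D)$.

- At $s_0$, the pair $(a,b)$ pays player 1 the reward $(1-\gamma)B[a,b]$ and leads to $s_{ab}$.
- At $s_{ab}$, the same reward is paid. With probability $1-p_0$ the game stays there. With probability $p_0$ it jumps to a uniformly random state.

The game is irreducible. If $\gamma=0$, learning at $s_0$ is simply repeated play of $B$.

Let $\pi^\circ$ play $(\mathsf f,\mathsf n)$. The times and destinations of the jumps do not depend on the actions. Hence, under a stationary profile $(\mu,\nu)$, the value $v^1(s_0)$ is a fixed, strictly decreasing affine function of $\mu^\top C\nu$. Playing $\mathsf g$ with probability $\delta/4$ and $\mathsf f$ otherwise gives a loss strictly below $2\varepsilon=C[\mathsf f,\mathsf n]$ against every column. Therefore
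$$v^1_{\pi^\circ}(s_0)<v^1_*(s_0).\tag{4}$$

## C Preliminary Results on Weighted Averages

For $\rho\in(0,1]$ and a sequence $(y_c)$, define
$$\langle y\rangle_c=(1-c^{-\rho})\langle y\rangle_{c-1}+c^{-\rho}y_c=\sum_{j\le c}\omega_{j,c}\,y_j .$$
The weights sum to one, and
$$\frac{\omega_{j,c}}{\omega_{j+1,c}}=\frac{(j+1)^\rho-1}{j^\rho}\in[1-j^{-\rho},1],\qquad \omega_{j,c}\le c^{-\rho},\qquad\sum_{j\le m}\omega_{j,c}\le\frac mc.\tag{5}$$
We write $\langle\cdot\rangle^\alpha$ and $\langle\cdot\rangle^\beta$ when $\rho=\rho_\alpha$ and $\rho=\rho_\beta$. Thus $v_{c+1}=\langle\pi\cdot q\rangle^\beta_c$ and $\hat\pi_{c+1}=\langle\pi\rangle^\alpha_c$.

For a fixed state, let $\mathcal F_c$ be the history just before the actions at its $c$-th visit. Let $u_c[a]$ be the mean of the target given $\mathcal F_c$ and the player's own action $a$. Put $\kappa_c[a]=\min\{1,\pi_c[a]/\alpha_c\}$. Then
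$$\mathbb E\big[q_{c+1}[a]-q_c[a]\mid\mathcal F_c\big]=\alpha_c\kappa_c[a]\big(u_c[a]-q_c[a]\big).\tag{6}$$
Martingale differences attached to visits that never occur are set to zero.

We use two standard results.

- *Freedman's inequality* (Freedman, 1975). A sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt))$.
- *Lévy's extension of the Borel–Cantelli lemma.* Almost surely, a sum of adapted $[0,1]$-valued variables diverges exactly when the sum of their conditional means does.

**Lemma 1.**

*(a) Let $\xi_c$ be martingale differences with $|\xi_c|\le Kc^h$ and $\mathbb E[\xi_c^2\mid\mathcal F_c]\le Kc^h$, where $0\le h<\rho$. Then $\langle\xi\rangle_c=O(c^{-(\rho-h)/3})$ almost surely.*

*(b) Almost surely, at every state visited infinitely often and for every action $a$,*
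$$\big\langle\kappa[a](u[a]-q[a])\big\rangle^\beta_c\to0.$$

*Proof.* (a) By (5), the terms of $\sum_j\omega_{j,c}\xi_j$ and their total conditional variance are at most $Kc^{h-\rho}$. Apply Freedman's inequality with $t=c^{-(\rho-h)/3}$, and then the Borel–Cantelli lemma.

(b) Let $y_c=(q_{c+1}[a]-q_c[a])/\alpha_c$. Then $|y_c|\le2D/\alpha_c$ and $\mathbb E[y_c^2\mid\mathcal F_c]\le4D^2/\alpha_c$. By (6) and part (a) with $h=\rho_\alpha$, it suffices to show that $\langle y\rangle^\beta_c\to0$. Since $\omega_{j,c}/\alpha_j$ is non-decreasing in $j$, summation by parts gives $|\langle y\rangle^\beta_c|\le2D\beta_c/\alpha_c$. ∎

**Lemma 2.** *Suppose that $\limsup\tau_c\log c>2D_0$. Almost surely, at every state visited infinitely often, the steps applied to each entry of $q$ have infinite sum. Hence, if the targets of an entry eventually lie in an interval, the distance of the entry from that interval tends to zero.*

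*Proof.* The conditional mean of the step at visit $j$ is $\min\{\alpha_j,\pi_j[a]\}$. Since $\tau$ is non-increasing, there is $h<1$ such that, for infinitely many $c$, this mean is at least $c^{-h}$ for all $j\le c$. Its sum diverges, and Lévy's lemma applies. ∎

## D Non-convergence Analysis: Proof of Theorem 1

We first reduce the dynamics at $s_0$ to a perturbed matrix game. We then analyze that game over windows of polynomial length, and finally return to the value estimates.

### D.1 Reduction to a perturbed matrix game

Consider the game of §B, and assume that $\limsup\tau_c\log c>2D_0$. At a single-action state, Lemma 1(b) gives
$$v_{c+1}=\langle u\rangle^\beta_c+o(1).\tag{7}$$
Hence $L=\limsup|\hat v^1(s_{ab})-B[a,b]|$ satisfies $L\le\gamma L+2p_0D$, so $L\le x\delta/10$. The same holds for player 2 with $-B$ in place of $B$.

At $s_0$, change coordinates to
$$X[a]=\frac{1+\lambda}2-\frac{q^1[a]}x,\qquad Y[b]=\frac{1+\lambda}2+\frac{q^2[b]}x,$$
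and rescale the targets in the same way. Then $\pi^1\propto e^{-xX/\tau_c}$ and $\pi^2\propto e^{xY/\tau_c}$.

Call a process $(X,Y)$ with these action probabilities and the update (1) *admissible* if it has two properties:

- after the pair $(a,b)$, both targets are within $\delta/4$ of $C[a,b]$;
- each estimate starts, and therefore stays, within $\delta/4$ of the interval spanned by its row or column of $C$.

By the bound on $L$ and Lemma 2, the true process satisfies these conditions from some almost surely finite visit onward.

To prove an almost sure limit, we may assume that this visit is deterministic. Indeed, for each $m_0$, project the estimates at visit $m_0$, and all later targets, onto the allowed intervals. The resulting process is admissible. It equals the true process unless a projection changes something, and the probability of that tends to zero as $m_0\to\infty$.

### D.2 Local dynamics within a window

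A *window* starting at visit $m$ consists of $\ell=\lceil\alpha^{-1-3\lambda}\rceil$ visits, where $\alpha:=\alpha_m$. By (3), $\ell=o(m^{\rho_\beta})$, so $\alpha_c=(1-o(1))\alpha$ in the window. Write $e^{-x/\tau_c}=\alpha^{\theta_c}$, that is, $\theta_c=T_0/(\tau_c\log m)$. The window is *regular* if $|\theta_c-1|\le\delta$ throughout.

In §D.2 and §D.4, $m$ is large. All asymptotic notation refers to $m\to\infty$, uniformly over admissible processes, regular windows and histories. When an argument looks past the end of the window, we continue the process with the last values of $\alpha_c$ and $\tau_c$ and with exact targets. This does not affect the window itself.

The *gap* of an action is $X[a]-\min X$ for player 1 and $\max Y-Y[b]$ for player 2. Gaps are less than $2$, so an action with gap $\Gamma$ satisfies
$$\alpha^{\Gamma+3\delta}\le\pi[a]\le\alpha^{(1-\delta)\Gamma}.\tag{8}$$
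Admissibility also gives
$$\varepsilon-\delta\le X[\mathsf f]\le2\varepsilon+\delta,\quad X[\mathsf g]\ge\varepsilon-\delta,\quad Y[\mathsf p]-Y[\mathsf w]\ge\varepsilon-2\delta,\quad\pi^2[\mathsf w]\le\alpha^{\varepsilon/2}.\tag{9}$$

The next lemma is the core of the argument. Its proof is in §D.4.

**Lemma 3.** *There is a constant $H$ with the following property. After any stopping time in a regular window, there is another stopping time, at most $H/\alpha$ visits later, at which*
$$\mathbb E\big[\alpha^{-X[\mathsf g]}\big]\ge\tfrac18\,\alpha^{9\varepsilon-1-\lambda/3}.$$
*The expectation is conditional on the history at the first stopping time.*

Let $\psi_c=1-\pi^1_c[\mathsf f]\,\pi^2_c[\mathsf n]$.

**Lemma 4.** *Given $\mathcal F_m$, the expected average of $\psi_c$ over a regular window starting at $m$ is $o(1)$.*

*Proof.* **The action $\mathsf g$ is rare.** Divide play into cycles. Each cycle consists of an *attempt*, given by Lemma 3, followed by a *rest*, which lasts up to and including the next play of $\mathsf g$.

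During a rest, $X[\mathsf g]$ is constant and $\pi^1[\mathsf g]\le\alpha^{X[\mathsf g]-3\varepsilon}$ by (8) and (9). Given the history at the start of a cycle, the expected length of its rest is therefore at least
$$\tfrac18\alpha^{12\varepsilon-1-\lambda/3}\ge\alpha^{-1-\lambda/5}.$$

Let $J$ be the number of cycles that start in the window. By (8), we always have $\pi^1[\mathsf g]\ge\alpha^{1+2\lambda}$. The part of the last rest that lies beyond the window thus has mean at most $\alpha^{-1-2\lambda}\le\ell$. The event $\{J\ge j\}$ is known when cycle $j$ starts, so
$$\mathbb E[J]\,\alpha^{-1-\lambda/5}\le2\ell.$$
Each cycle contains at most $H/\alpha+1$ plays of $\mathsf g$. The expected fraction of such plays in the window is therefore $O(\alpha^{\lambda/5})$.

**An averaging inequality.** Let $Z$ be the estimate of an action $a$, and let $\varphi$ be the distance to a fixed closed interval. By convexity,
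$$\mathbb E[\varphi(Z_{c+1})-\varphi(Z_c)\mid\mathcal F_c]\le\alpha_c\kappa_c[a]\Big(\mathbb E[\varphi(\text{target})\mid\mathcal F_c,a]-\varphi(Z_c)\Big).$$
Sum over the window and divide by $\alpha\ell$, which tends to infinity. If $\mathbb E[\varphi(\text{target})\mid\mathcal F_c,a]$ has expected average $o(1)$, then so does $\kappa_c[a]\varphi(Z_c)$.

**The action $\mathsf z$ is rare.** Apply this to $X[\mathsf z]$ and the interval $[1,\infty)$. Only $\mathsf w$ produces a target outside the interval, and $\pi^2[\mathsf w]=o(1)$. If $X[\mathsf z]\le1/2$, then $\kappa[\mathsf z]=1$ and $\varphi\ge1/2$, so such visits have expected fraction $o(1)$. At all other visits, $\pi^1[\mathsf z]=o(1)$. Thus $1-\pi^1[\mathsf f]$ has expected average $o(1)$.

**The opponent plays $\mathsf n$.** Apply the inequality to each $Y[b]$ and the interval of radius $\delta/4$ around $C[\mathsf f,b]$. Outside an expected fraction $o(1)$ of visits, every unclipped column satisfies $|Y[b]-C[\mathsf f,b]|\le\delta/3$.

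Consider a visit where this holds. The best column is unclipped, so $\max Y\le3\varepsilon$. By (8), all columns are then unclipped. Hence $Y[\mathsf n]-Y[\mathsf p]\ge\delta/3$, and $\pi^2[\mathsf n]=1-o(1)$. ∎

### D.3 Global dynamics of the value estimates

**Lemma 5.** *Assume that $\limsup\tau_c\log c>2D_0$. Let $\mathcal C$ be an infinite set of integers. Suppose that for $c\in\mathcal C$ there are integers $m(c)\to\infty$ with $m(c)/c\to0$ and*
$$|\tau_j\log j-T_0|\le\delta T_0/2\qquad\text{for }m(c)\le j\le c.\tag{10}$$
*Then, almost surely along $\mathcal C$, $\langle\psi\rangle_c\to0$ for $\rho\in\{\rho_\beta,1\}$, and the value estimates at $s_0$ satisfy*
$$v^i_{c+1}=\big\langle r^i_{s_0}(\mathsf f,\mathsf n)+\gamma\hat v^i(s_{\mathsf{fn}})\big\rangle^\beta_c+o(1).\tag{11}$$
*Here $\hat v^i(s_{\mathsf{fn}})$ is read at the successive visits to $s_0$.*

*Proof.* Partition the visits into consecutive windows. Put $\eta=\rho-\rho_\alpha(1+3\lambda)>0$. By (5), each window has total weight at most $2c^{-\eta}$ in $\langle\psi\rangle_c$. The windows not contained in $[m(c),c]$ have total weight $o(1)$.

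For large $c$, the remaining windows are regular, and the weights within each vary by a factor $1+o(1)$. By Lemma 4, the contribution of each such window has conditional mean $o(1)$ times its weight.

The squared window weights sum to at most $2c^{-\eta}$. By the Azuma–Hoeffding inequality, the total contribution exceeds the sum of these conditional means by $t$ with probability at most $\exp(-t^2c^\eta/4)$. The Borel–Cantelli lemma gives $\langle\psi\rangle_c\to0$.

For player 1, in the original coordinates,
$$\pi_c\cdot q_c=q_c[\mathsf f]+O(\psi_c),\qquad\kappa_c[\mathsf f]\ge1-\psi_c,\qquad u_c[\mathsf f]=r^1_{s_0}(\mathsf f,\mathsf n)+\gamma\hat v^1(s_{\mathsf{fn}})+O(\psi_c).$$
Lemma 1(b) now gives (11). The argument for player 2 uses $\mathsf n$ in place of $\mathsf f$. ∎

*Proof of Theorem 1.* Use the game of §B with $T_0=T$. The strict inequality between the values is (4). Part 1 follows from $\pi_c[a]\ge\frac13e^{-2D_0/\tau_c}$, the inequality $2D_0<T$, and Lévy's lemma.

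Lemma 5 applies to all large $c$, with $m(c)=\lceil\sqrt c\rceil$. Part 2 follows from the case $\rho=1$ and Lemma 1(a).

For part 3, let $L=\max_s\limsup|\hat v^i(s)-v^i_{\pi^\circ}(s)|$. Comparing (7) and (11) with the evaluation equations of $\pi^\circ$ gives $L\le\gamma L$. Hence $L=0$. ∎

### D.4 Proof of Lemma 3

Measure time in units of $1/\alpha$ visits. Rounding changes times by $o(1)$ and is suppressed. In this subsection, $u$ denotes the mean target in the coordinates $X,Y$.

On any time interval of fixed length that begins at a stopping time, the following three facts hold with conditional probability $1-o(1)$.

**(F1)** On every subinterval $[t_0,t)$ on which an action has gap at most $2/3$, its estimate satisfies
$$Z(t)=e^{-(t-t_0)}Z(t_0)+\int_{t_0}^te^{-(t-t')}u(t')\,dt'+o(1).$$

**(F2)** The steps applied to $X[\mathsf z]$ at plays of $(\mathsf z,\mathsf w)$ sum to $o(1)$.

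**(F3)** The steps applied to $Y[\mathsf n]$ at plays of $(\mathsf z,\mathsf n)$ with $X[\mathsf z]\ge1/4$ sum to $o(1)$.

For (F1), an action with gap at most $2/3$ has probability at least $\alpha^{3/4}$, so it is unclipped. Set its noise terms to zero at all other visits. Their total variance is $O(\alpha^{-1}\alpha^2\alpha^{-3/4})=o(1)$. By Doob's inequality, all their partial sums are $o(1)$. Solving the linear recursion and summing by parts gives (F1).

For (F2) and (F3), the expected sums are $O(\alpha^{\varepsilon/2})$ and $O(\alpha^{1/5})$ by (8) and (9). Apply Markov's inequality.

We record one consequence. All targets of $\mathsf z$ against $\mathsf n$ and $\mathsf p$ exceed $1$. By (F2), $\min\{X[\mathsf z],1/2\}$ therefore decreases by only $o(1)$ in total. Also, $u[\mathsf z]\ge1+4\varepsilon-\delta$ by (9), so (F1) forces $X[\mathsf z]$ to reach $1/2$ by time $1$. Thus, on the same event,
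$$X[\mathsf z]\ge1/3\quad\text{from time 1 onward.}\tag{12}$$

Put $d=Y[\mathsf p]-Y[\mathsf n]$. The entries of $C$ give
$$u[\mathsf p]-u[\mathsf n]\ge\varepsilon\,\pi^1[\mathsf z]-2\delta.\tag{13}$$
Call a configuration

- *calm* if $Y[\mathsf n]\le2\varepsilon+\delta/2$ and $Y[\mathsf p]\le3\varepsilon$, which implies $d\ge-2\delta$;
- *spiked* if it is calm and $X[\mathsf z]\le\delta/4$;
- *primed* if $d\ge\varepsilon^2/8$ and $X[\mathsf z]\ge1/3$.

Each step below restarts the clock and conditions on the history at its start.

**Step 1: from any configuration, a spiked or primed one is reached in bounded time with probability at least $\alpha^{9\varepsilon}$.**

Let $t_1=1+\log(16/\delta)$ and $H_1=t_1+12/\varepsilon$. Let $\sigma$ be the hitting time, capped at $H_1$. We may assume that the probability of a hit by time $H_1$ is below $1/4$. Then, with probability at least $1/2$, there is no hit and (F1)–(F3) hold.

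On this event, (12) implies that $d<\varepsilon^2/8$ and $\pi^1[\mathsf z]=o(1)$ after time $1$. So (F1) applies to $Y[\mathsf n]$, with $u[\mathsf n]\le2\varepsilon+\delta/4+o(1)$. It gives
$$Y[\mathsf n](t)\le2\varepsilon+\delta/4+2e^{-(t-1)}+o(1).$$
Every configuration in $[t_1,H_1]$ is therefore calm. Hence the expected calm time before $\sigma$ is at least $6/\varepsilon$.

If $\mathsf z$ is unclipped, then $X[\mathsf z]\le1+3\varepsilon$ by (8) and (9). Its mean increment is then at least $\alpha\varepsilon/2$, by (6). Its mean increment can be negative only if $X[\mathsf z]>u[\mathsf z]$, and in that case $\pi^1[\mathsf z]=o(\alpha)$. Since $X[\mathsf z]$ has range less than $2$, optional stopping bounds the expected time before $\sigma$ with $\mathsf z$ unclipped by $5/\varepsilon$.

It follows that the expected number of visits before $\sigma$ that are calm and have $\mathsf z$ clipped is at least $1/\alpha$. At each such visit, the gaps of $\mathsf z$ and $\mathsf w$ are at most $1+5\varepsilon$ and $3\varepsilon+\delta$. By (8), the pair $(\mathsf z,\mathsf w)$ has probability at least $\alpha^{1+9\varepsilon}$.

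This pair overwrites $X[\mathsf z]$ and leaves $Y[\mathsf n]$ and $Y[\mathsf p]$ unchanged, so it produces a spiked configuration. Such events at different visits before $\sigma$ are disjoint. Their total probability is at least $\alpha^{9\varepsilon}$.

**Step 2: a spiked configuration is primed one time unit later, with probability $1-o(1)$.**

Work on (F1)–(F3). As long as $\max Y\le2/3$, (F1) applies to both $\mathsf n$ and $\mathsf p$. Up to time $1$, it bounds their estimates by
$$3\varepsilon+(1+\lambda+\delta)(1-e^{-1})+o(1)<0.65.$$
So it applies to both throughout $[0,1]$.

In the same way, (F1) gives $X[\mathsf z]\le0.6\varepsilon$ on $[0,\varepsilon/2]$. By (8) and (9), $\pi^1[\mathsf z]=1-o(1)$ on that interval. Integrating (13) yields
$$d(1)\ge e^{-1}\varepsilon^2/2-2\delta-o(1)\ge\varepsilon^2/8.$$
Together with (12), this proves the claim.

**Step 3: from a primed configuration, there is a stopping time $\sigma\le8/\lambda$ with $\mathbb E[\alpha^{-X[\mathsf g](\sigma)}]\ge\frac14\alpha^{-1-\lambda/3}$.**

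We first show that, on (F1)–(F3), we have $d\ge\delta$ throughout $[0,8/\lambda]$. By (F2), $X[\mathsf z]\ge1/4$ throughout.

A single visit cannot take $d$ from above $1/2$ to below $1/4$. Indeed, $\mathsf p$ is then the best column, so $Y[\mathsf p]$ moves by $O(\alpha)$. The estimate $Y[\mathsf n]$ rises by at most $2\varepsilon$ against $\mathsf f$ or $\mathsf g$, and by $o(1)$ against $\mathsf z$, by (F3).

Every maximal stretch with $d\le1/2$ therefore starts with $d\ge\varepsilon^2/8$. While $0\le d\le1/2$, (F1) applies to both $\mathsf n$ and $\mathsf p$, and (13) gives
$$d\ge e^{-8/\lambda}\varepsilon^2/8-2\delta-o(1)\ge\delta.$$
This bound would also apply at a first exit below zero, so no such exit occurs.

Now let $\sigma$ be the first time at which $X[\mathsf g]\ge1+\lambda/3$ or $d<\delta$, capped at $8/\lambda$. If $\mathbb P(X[\mathsf g](\sigma)\ge1+\lambda/3)\ge1/4$, we are done. Otherwise $\mathbb P(\sigma=8/\lambda)\ge1/2$, so $\mathbb E\sigma\ge4/\lambda$.

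Before $\sigma$, we have $\pi^2[\mathsf p]=1-o(1)$. The mean increment of $X[\mathsf g]$ is therefore non-negative, and it is at least $\alpha\lambda/2$ when $\mathsf g$ is unclipped. Since $X[\mathsf g]$ has range less than $3/2$, the expected time before $\sigma$ with $\mathsf g$ unclipped is at most $3/\lambda$.

The expected number of visits before $\sigma$ with $\mathsf g$ clipped is thus at least $1/\alpha$. At each of them, the pair $(\mathsf g,\mathsf p)$ has probability at least $\alpha^{1+\lambda/2}$, by (8). This pair sets $X[\mathsf g]\ge1+\lambda-\delta$ and triggers $\sigma$. Summing over these disjoint events gives
$$\mathbb E\big[\alpha^{-X[\mathsf g](\sigma)}\big]\ge\alpha^{\lambda/2}\alpha^{-1-\lambda+\delta}\ge\alpha^{-1-\lambda/3}.$$

**Conclusion.** Run the steps in order. Skip Step 2 if Step 1 ends in a primed configuration, and stop if Step 1 or Step 2 fails. Step 3 is reached with probability at least $\alpha^{9\varepsilon}/2$. This proves Lemma 3, with $H=H_1+2+8/\lambda$. ∎

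## E Convergence Analysis: Proof of Theorem 2

Irreducible games are communicating, so (b) implies (c).

### E.1 Sufficiency: (a) implies (b)

Since $2D_0/T<\rho_\alpha$, there is $h<\rho_\alpha$ such that $\pi_c[a]\ge c^{-h}$ for all actions and all large $c$. Clipping therefore stops. Let $S_\infty$ be the set of states visited infinitely often. At each of them, (6) and Lemma 1(a) give, for some $\eta>0$,
$$q_{c+1}=\langle u\rangle^\alpha_c+O(c^{-\eta}).\tag{14}$$

**An upper bound on the sum of the estimates.** Define
$$M_c=\max_aq_c[a],\qquad\Phi_c=\tau_c\log\sum_ae^{q_c[a]/\tau_c}.$$
The quantities $M_c$, $\Phi_c$ and $\pi_c\cdot q_c$ differ by $O(\tau_c)$.

Let $a$ be the action played, and let $\Delta=\alpha_c(G_c-q_c[a])/\pi_c[a]$. Then $\Delta/\tau_c\to0$. Log-sum-exp is non-decreasing in the temperature, so
$$\Phi_{c+1}\le\Phi_c+\tau_c\log\big(1+\pi_c[a](e^{\Delta/\tau_c}-1)\big)\le\Phi_c+\alpha_c\big(G_c-q_c[a]+o(1)\big).$$
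The terms $q_c[a]-\pi_c\cdot q_c$ are bounded martingale differences. Lemma 1(a) therefore gives
$$M_{c+1}\le\langle G\rangle^\alpha_c+o(1).$$

Let $L=\max_{s\in S_\infty}\limsup(\hat v^1(s)+\hat v^2(s))$. The rewards cancel in $G^1_c+G^2_c$, and all sufficiently late successor states lie in $S_\infty$. Thus $\limsup(M^1_c+M^2_c)\le\gamma L$. By (2), $L\le\gamma L$, and so
$$\limsup\,(M_c^1+M_c^2)\le0\quad\text{at every }s\in S_\infty.\tag{15}$$

**All states recur.** By (15), every joint action at $s\in S_\infty$ eventually has probability at least
$$\frac{\exp\big((q^1_c[a]+q^2_c[b]-M_c^1-M_c^2)/\tau_c\big)}{|A_s^1||A_s^2|}\ge\frac{e^{-2D/\tau_c}}{|A_s^1||A_s^2|}.$$
These bounds are not summable, because $T>2D$. By Lévy's lemma, every possible transition out of $s$ occurs infinitely often. The game is communicating, so $S_\infty=S$.

**A lower bound for each player.** Let $\zeta^i=\min_s\liminf(\hat v^i(s)-v_*^i(s))$. Entrywise,
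$$u_c^i\ge Q_*^i(s)\pi_c^{-i}+\gamma\zeta^i-o(1).$$
By (14),
$$M^i_c\ge\max_a\big(Q_*^i(s)\hat\pi_c^{-i}\big)[a]+\gamma\zeta^i-o(1)\ge v_*^i(s)+\gamma\zeta^i-o(1).\tag{16}$$
Since $v_{c+1}=\langle M\rangle^\beta_c+o(1)$, we obtain $\zeta^i\ge\gamma\zeta^i$, so $\zeta^i\ge0$.

Now $v_*^1+v_*^2=0$. Hence (15) and (16) force both $M_c^i$ and $\max_a(Q^i_*(s)\hat\pi_c^{-i})[a]$ to converge to $v_*^i(s)$. The first limit gives $\hat v^i\to v^i_*$. The second shows that every limit point of $\hat\pi$ is an equilibrium. The Nash gap is continuous, so it tends to zero.

### E.2 Necessity: (c) implies (a)

Suppose that $T<2D/\rho_\alpha$. Put $t_c=\tau_c\log c$ and $T^+=\limsup t_c$. Since $\tau$ is non-increasing,
$$t_c\le t_m\frac{\log c}{\log m}\qquad(c\ge m\ge2).\tag{17}$$

**The case $T^+>0$.** We find $T_0\in(0,2D/\rho_\alpha)$ with $T_0\le T^+$, and infinitely many intervals satisfying (10).

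- If $T>0$, take $T_0=T$. Infinitely many $m$ have $t_m\le(1+\delta/4)T$. By (17), the intervals $[m,m^{1+\delta/8}]$ satisfy (10) for large such $m$.
- If $T=0$, take any $T_0\in(0,\min\{T^+,2D/\rho_\alpha\})$. The sequence $t_c$ crosses $[(1-\delta/2)T_0,T_0]$ upward infinitely often. In each crossing, let $m-1$ be the last index below this interval and $c+1$ the first index above it. Then (10) holds on $[m,c]$. By (17), $\log(c+1)\ge\log(m-1)/(1-\delta/2)$, so $m/c\to0$.

Use the game of §B with zero initial estimates. We may then take $2D_0=\rho_\alpha(1+\lambda)T_0<T^+$, so Lemma 5 applies.

If $\hat v^1\to v^1_*$, then (11) gives $v_*^1(s_0)=r^1_{s_0}(\mathsf f,\mathsf n)+\gamma v_*^1(s_{\mathsf{fn}})$. Thus $v_*^1$ solves the evaluation equations of $\pi^\circ$, contradicting (4). So convergence to the equilibrium value has probability zero.

**The case $T^+=0$.** Here the familiar loss of exploration suffices. Take one state, one action for player 2, and two actions $\mathsf f,\mathsf g$ for player 1, with rewards $0$ and $R/2$. Initialize $v=q[\mathsf f]=0$ and $q[\mathsf g]=-D/2$.

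Consider the deterministic path on which $\mathsf g$ is never played. Along it, $v_c\le0$, $q_c[\mathsf f]\le0$, and
$$\liminf v_c\ge\liminf q_c[\mathsf f]\ge\gamma\liminf v_c.$$
Both sequences therefore tend to zero. Eventually $\pi_c[\mathsf g]\le e^{-D/(4\tau_c)}$, which is summable. The path has positive probability, and on it $v_c\to0$, whereas the value is $D/2$. ∎

## F Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* In the unique equilibrium, both players use $(3/4,1/4)$, and the matrix game has value $3R/16$. Let $y_k=\hat\pi_k^2[1]$. The continuation value is the same for both actions, so (14) gives
$$\tau_k\log\frac{\pi_k^1[1]}{\pi_k^1[2]}=q_k^1[1]-q_k^1[2]=R\,(y_k-3/4)+O(k^{-\eta}).$$
The averages $\hat\pi_k^1[1]$ tend to $3/4$, so $\limsup\pi_k^1[1]\ge3/4$. Since $k^{-\eta}=o(\tau_k)$, it follows that $\limsup R(y_k-3/4)/\tau_k\ge\log3$.

Player 1 can earn $Ry_k/4$ per stage against $\hat\pi_k^2$. Player 2 can hold $\hat\pi_k^1$ to at most $3R/16$ per stage. Hence
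$$\mathrm{Gap}(\hat\pi_k)\ge\frac{R\,(y_k-3/4)}{4(1-\gamma)}.$$
Combine these bounds with $\liminf\tau_k\log k\ge2D/\rho_\alpha$. ∎

*Proof of Proposition 1.* Let $v^\dagger$ be the best-response value, and let $\zeta=\min_s\liminf(\hat v(s)-v^\dagger(s))$. Fix a state $s$ and an action $a$ that is optimal there against $\tilde\pi^{-i}$. Then
$$\liminf u_c[a]\ge\mu:=v^\dagger(s)+\gamma\zeta.$$
With $M_c=\max q_c$, it suffices to prove that $\liminf\langle M\rangle_c^\beta\ge\mu$. This gives $\zeta\ge\gamma\zeta$, and hence $\zeta\ge0$.

*Suppose that $\mu\le0$.* If $a$ is clipped at a late visit, then
$$M_c\ge-D_0+\tau_c\big(\rho_\alpha\log c-\log|A_s^i|\big)\ge D-D_0-o(1)>0.$$
Thus $M_c\ge\mu+\kappa_c[a](q_c[a]-\mu)$ at every late visit, whether or not $a$ is clipped. Lemma 1(b) gives the claim.

*Suppose that $\mu>0$.* Fix $\eta\in(0,\mu/2)$. We first show that $q_c[a]\ge\mu-\eta$ infinitely often. Otherwise the mean increments in (6) would sum to $+\infty$, because $\min\{\alpha_c,\pi_c[a]\}\ge1/c$ eventually. The martingale part of the bounded sequence $q_c[a]$ would then tend to $-\infty$. This has probability zero for a martingale with bounded increments.

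At late visits with $q_c[a]\ge0$, we have $\pi_c[a]\ge c^{-h}$ for some fixed $h<1/2\le\rho_\alpha$, so $a$ is unclipped. Set the noise in its update to zero at all other visits. By Lemma 1(a), the $\alpha$-average of this noise tends to zero.

Consequently, once $q_c[a]\ge\mu-\eta$ at a sufficiently late visit, it stays above $\mu-2\eta$. Letting $\eta\downarrow0$ gives $\liminf M_c\ge\mu$. ∎
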